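# When Are Classification Fields Arbitrarily Fine? A Dimension-Free Threshold and the Price of Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification field refines a ball in $\mathbb R^d$ into nested Voronoi cells, giving each centre $K$ children at a distance that decays like $s^l$ with the depth $l$. Its truncations are known to converge in a scale-weighted cell metric, but they do so whether or not the clusters become small. We determine when the clusters can shrink to points. With $\gamma=\log K/(-\log s)$, this is possible if and only if $\gamma\ge1$, in every dimension $d\ge2$, although the centres can fill the ball only if $\gamma\ge d$. For $1<\gamma<d$ we find the optimal rates up to constants. The smallest achievable maximal diameter of $N=K^L$ cells has order $N^{-1/(d+1/(\gamma-1))}$ when the depth is prescribed, and $N^{-1/(d+d/(\gamma-1))}$ when one generator must serve every depth. Lipschitz generators behave differently. If they are in general position, $s\le1/2$ and $\gamma<d$, then almost no point has a shrinking cluster. This covers the matched benchmark on which the model was introduced. For every $s>1/2$, an affine binary generator in the plane shrinks the cluster of almost every point.

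## 1 Introduction

Li, Hong, Kratsios, Sáez de Ocáriz Borde and McNicholas [1] proposed classification fields as a model of arbitrarily fine hierarchical clustering. A local rule places $K$ children around each centre, and the parent's cell is divided among them by proximity. Their main theorem shows that the depth-$L$ truncation is within $O(s^L)$ of the completed field. That decay comes from a factor $s^l$ built into the edge weights, and the proof bounds the diameter of each cell only by that of the root. The theorem therefore leaves open whether the hierarchy ever tells nearby data points apart.

> *Can the clusters of a classification field shrink to points, and if so, how quickly?*

A first guess is that the centres must fill the ball, which requires $Ks^d\ge1$. We show that the correct condition is $Ks\ge1$.

The mechanism is parallax. Along a branch of the tree, the cuts made at depth $l$ pass within $O(s^l)$ of the limiting centre. Far from that centre they are almost radial, and they separate two points on one ray only through a tilt of order $s^l$. There are about $K^l$ cuts at depth $l$, so the total tilt available is $\sum_l(Ks)^l$. When this series converges, almost every cluster retains a radial segment. When it diverges, the tilt can be spent so that all clusters shrink, even while the centres accumulate at just two points.

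Our contributions are threefold. We prove this threshold, including the critical case. We determine the optimal cell diameters above it, and find a polynomial gap between optimizing one depth and optimizing all depths. Finally, we show that Lipschitz generators obey a stricter threshold, which is sharp for binary fields in the plane.

## 2 Related Work

**Classification fields.** The closest work is [1], which supplies the model, the truncation bound and exact ReLU realization of any finite depth. It has no decay estimate for cell diameters, and we know of no later work that gives one.

**Shrinking cells.** Vanishing diameters are a standard hypothesis for the consistency of partition classifiers [2]. Nobel [3] relates them to vanishing distortion for quantizers with convex cells. Diameter bounds are known for random projection trees and related rules [4, 5], comparison trees [6] and $k$-d trees [7]. Cell shapes in planar partitions with prescribed areas are studied in [8]. In those constructions the cuts are free to follow the cell. Here they are tied to centres whose remaining movement is $O(s^l)$, and our cells shrink although the distortion stays bounded away from zero.

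**The price of hierarchy.** Every finite metric space has a hierarchy whose maximal cluster diameter is within a constant factor of optimal at all levels [9]. The best constant is $3+2\sqrt2$ [10]. We show that the analogous ratio among classification fields grows polynomially in the number of clusters.

**Borrowed ideas.** Recovering depth from two nearby viewpoints is stereo triangulation [11]. Obtaining Voronoi sites by reflection in the cell walls is classical [12]. Our critical construction is reminiscent of Perron's tree [13]. Our affine example is a beta-encoder with an imprecise comparator [14], in which the comparator's offset carries the second coordinate.

## 3 Infinite-Depth Clusters

### 3.1 Generators and Cells

Fix $d\ge2$, $K\ge2$ and $0<s<1$. We use the Euclidean case of [1]. After translating and scaling, the root centre is $x_\varnothing=0$ and the root cell $C_\varnothing$ is the closed unit ball $B$.

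A map $r:\mathbb R^d\to(\mathbb R^d)^K$ generates centres and cells, indexed by words $\alpha$ over $[K]=\{1,\dots,K\}$:

$$
x_{\alpha k}=x_\alpha+s^{|\alpha|+1}r_k(x_\alpha),\qquad
C_{\alpha k}=\{z\in C_\alpha:\ |z-x_{\alpha k}|\le|z-x_{\alpha j}|\text{ for all }j\}.
$$

It is a *classification field generator* (CFG) if, for some $\lambda_{\min},s_{\rm sep}>0$,

$$
\lambda_{\min}\le|r_k(x)|\le1,\qquad |r_j(x)-r_k(x)|\ge s_{\rm sep}\quad(j\ne k)
$$

on $B$ and at every centre. As in [1], continuity is not part of the definition. The CFG is *admissible* if every cell is non-empty. We write $\gamma=\log K/(-\log s)$, so that $Ks=K^{1-1/\gamma}$.

### 3.2 Limit Clusters

For an infinite word $\omega$ with prefixes $\omega|l$, put

$$
x_\omega=\lim_l x_{\omega|l},\qquad C_\omega=\bigcap_l C_{\omega|l}.
$$

We call $C_\omega$ a *limit cluster* and $\omega$ an *address* of its points. The *limit set* $\Lambda$ is the compact set of all $x_\omega$.

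**Definition 3.1 (Mesh and resolved points).** The *mesh* at depth $L$ is $h_L=\max_{|\alpha|=L}\operatorname{diam}C_\alpha$. A point $z$ is *resolved* if $\{z\}$ is a limit cluster.

If $h_L\to0$, every point of $B$ is resolved.

**Definition 3.2 (General position).** A CFG is in *general position* if, for each $x\in\Lambda$, any $\min\{K,d+1\}$ of the vectors $r_k(x)$ are affinely independent.

## 4 Theoretical Guarantees

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$, $K$ and $s$, unless stated otherwise.

**Theorem 4.1 (Dimension-Free Threshold).**

1. If $\gamma<1$, then for every CFG the resolved points form a set of Hausdorff dimension at most $d-1+\gamma<d$.
2. If $\gamma\ge1$, there is an admissible CFG with $h_L\to0$ whose limit set consists of two points.

Above the threshold, two effective dimensions govern the mesh.

**Theorem 4.2 (Optimal Mesh and the Price of Hierarchy).** Let $\gamma>1$, and put

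$$
d_1=d+\frac1{\gamma-1},\qquad d_\infty=d+\frac d{\gamma-1}.
$$

1. For each $L\ge1$, there is an admissible CFG with $h_L\lesssim K^{-L/d_1}$.
2. There is a single admissible CFG with $h_L\lesssim K^{-L/d_\infty}$ for all $L$.
3. If $\gamma<d$ or $s<1/2$, both rates are optimal. Every CFG satisfies

$$
h_L\gtrsim K^{-L/d_1}\ \text{ for all }L,\qquad \limsup_{L\to\infty}K^{L/d_\infty}h_L\gtrsim1.
$$

Both theorems are proved in Appendix B. In the range of part 3, every generator has infinitely many depths at which another generator beats its mesh by a factor $\gtrsim N^{1/d_1-1/d_\infty}$, where $N=K^L$.

The generators we construct are discontinuous. Lipschitz regularity changes the outcome at $\gamma=1$, and in general position it also rules out a range of larger $\gamma$.

**Theorem 4.3 (Collapse of Lipschitz Fields).** Let $r$ be a Lipschitz CFG. Suppose that either

- (a) $\gamma\le1$, or
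- (b) $s\le1/2$, $\gamma<d$, and $r$ is in general position.

Then the resolved points have Lebesgue measure zero. If $\gamma<1$ in (a), or $s<1/2$ in (b), then almost every point of $B$ has an eventually constant address and lies in the interior of its limit cluster. In that case, countably many limit clusters cover almost all of $B$.

For $d=K=2$, neither $\gamma\le1$ nor $s\le1/2$ can be relaxed.

**Theorem 4.4 (An Affine Field That Resolves Almost Every Point).** Let $d=K=2$, $s>1/2$ and $(1-s)/s<\nu<1$. For all sufficiently small $\delta>0$, the CFG

$$
r_\pm(x)=(\delta,0)\pm\nu\,(\delta x_1,1)
$$

resolves almost every point of $B$. Its centres all lie in the strip $0\le x_1\le2\delta s/(1-s)$.

These two theorems are proved in Appendix C. Admissibility is neither assumed nor asserted in them.

## 5 Consequences for the Benchmark Hierarchies

**Matched fields.** The matched experiments of [1] use $d=2$, $K=3$ and $s=1/2$, so $\gamma=\log_23\in(1,2)$. Their generator applies an invertible matrix, Lipschitz in $x$, to three independent uniform points of the circle. It is almost surely in general position. By Theorem 4.3(b), the cluster of almost every point keeps a positive diameter at infinite depth.

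Other generators with the same parameters do better. Theorem 4.2 gives one with $h_L\lesssim(2/3)^{L/2}$, and shows that none has $h_L=o((2/3)^{L/2})$.

**Scale ablation.** At the value $s=0.3$ tested in [1], we have $Ks<1$. No generator resolves a set of positive area, and every Lipschitz generator collapses to countably many clusters up to a null set.

**Neural predictors.** By [1, Theorem 4.1], a ReLU network reproduces any finite depth of our admissible constructions exactly. A fixed network is Lipschitz, however. At $\gamma=1$, networks therefore attain every positive tolerance on the mesh, while no single network that is a CFG has $h_L\to0$.

## 6 Conclusion

A classification field can be arbitrarily fine exactly when $Ks\ge1$. When its centres cannot fill the ball, the cost is an additional $1/(\gamma-1)$ in effective dimension at a prescribed depth, and $d/(\gamma-1)$ across all depths. Lipschitz generators can fail well above this threshold, so convergence in the cell metric should not be read as evidence that clusters become small. Appendix D lists the remaining cases.

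## References

[1] Y. Li, R. Hong, A. Kratsios, H. Sáez de Ocáriz Borde, P. D. McNicholas. Classification fields: Arbitrarily fine recursive hierarchical clustering from few examples. arXiv:2605.07119, 2026.

[2] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

[3] A. B. Nobel. Vanishing distortion and shrinking cells. *IEEE Trans. Inform. Theory*, 1996.

[4] S. Dasgupta, Y. Freund. Random projection trees and low dimensional manifolds. *STOC*, 2008.

[5] N. Verma, S. Kpotufe, S. Dasgupta. Which spatial partition trees are adaptive to intrinsic dimension? arXiv:1205.2609.

[6] S. Haghiri, D. Garreau, U. von Luxburg. Comparison-based random forests. arXiv:1806.06616.

[7] M. Bazzani, S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.

[8] M. de Berg, K. Onak, A. Sidiropoulos. Fat polygonal partitions with applications to visualization and embeddings. *J. Comput. Geom.*, 2013.

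[9] S. Dasgupta, P. M. Long. Performance guarantees for hierarchical clustering. *J. Comput. System Sci.*, 2005.

[10] A. Arutyunova, H. Röglin. The price of hierarchical clustering. arXiv:2205.01417.

[11] R. Hartley, A. Zisserman. *Multiple View Geometry in Computer Vision.* Cambridge, 2004.

[12] P. F. Ash, E. D. Bolker. Recognizing Dirichlet tessellations. *Geom. Dedicata*, 1985.

[13] O. Perron. Über einen Satz von Besicovitsch. *Math. Z.*, 1928.

[14] I. Daubechies, R. DeVore, C. S. Güntürk, V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Trans. Inform. Theory*, 2006.

## A Preliminaries

Put $\sigma=s/(1-s)$. A *convex body* is a compact convex set with non-empty interior.

A *bisector at* $\beta$ is the hyperplane equidistant from two children of $x_\beta$, and its *level* is $|\beta|$. There are at most $K^{l+2}$ bisectors of level $l$. Each cell is the intersection of $B$ with half-spaces bounded by bisectors at its proper prefixes. The cells of one depth are therefore convex, cover $B$, and have disjoint interiors. A point of $B$ on no bisector has a unique address.

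Let $\alpha$ be a finite or infinite extension of a word $\beta$ of length $l$, and let $H$ be a bisector at $\beta$. Summing the steps, and noting that $H$ contains the midpoint of two children, gives

$$
|x_\alpha-x_\beta|\le\sigma s^l,\qquad \operatorname{dist}(x_\alpha,H)\le2\sigma s^l. \tag{1}
$$

In particular, $\dim_H\Lambda\le\gamma$.

## B Proof of Theorems 4.1 and 4.2

We first describe a family of cuts that a CFG can always realize. We then schedule these cuts in three ways to obtain the upper bounds. The lower bounds rest on (1) and the divergence theorem.

### B.1 Splitting Lemmata

**The first level.** Put $\rho=s^2/8$, fix a unit vector $\mathbf e$, and place the children of the root at $x_k=(k\rho/K)\mathbf e$. Their cells are convex bodies, with $C_1\subset\{\langle z,\mathbf e\rangle\le\rho\}$ and $C_k\subset\{\langle z,\mathbf e\rangle\ge0\}$ for $k\ge2$. Give the first subtree the *anchor* $2\rho\mathbf e$ and all other subtrees the anchor $-\rho\mathbf e$. Each $x_k$ is within $s^2/4$ of its anchor.

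In each subtree, choose orthonormal coordinates $(z_0,\dots,z_{d-1})$ with origin at the anchor, such that $z_0\ge\rho$ and $|z|\le2$ on $C_k$. Set

$$
t=1/z_0,\qquad y_j=z_j/z_0\quad(1\le j<d).
$$

This projective map preserves convex bodies in $\{z_0>0\}$. It sends $C_k$ into the box $1/2\le t\le1/\rho$, $|y_j|\le2/\rho$, on which its inverse is Lipschitz. It therefore suffices to bound diameters in the coordinates $(t,y)$.

**Splits.** Put $b_l=s^{l+2}/16$ and $M=48/\rho$. Let $C$ be a cell of depth $l\ge1$ that is a convex body, and write $w(g)=\max_Cg-\min_Cg$.

A *split* of $C$ consists of a function $g=y_j-bt$ with $|b|\le b_l$, a parameter $\eta\in(0,1]$, and thresholds

$$
\min_Cg<c_1<\dots<c_{K-1}<\max_Cg-\Delta,\qquad\text{where }\Delta=\eta\,b_l\,w(t). \tag{2}
$$

For $1\le k<K$, set

$$
\eta_k=\eta M^{k-K},\qquad f_k=g-c_k-\eta_kb_l\big(t-\min_Ct\big).
$$

The *pieces* of the split are

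$$
C^k=C\cap\{f_{k-1}\ge0\ge f_k\}\ \subset\ \{c_{k-1}\le g\le c_k+\Delta\},\qquad k\in[K], \tag{3}
$$

where conditions with index $0$ or $K$ are omitted.

On $C$ we have $f_1>\dots>f_{K-1}$, and by (2) each $f_k$ takes both signs. Thus $f_k$ has a zero in the interior of $C$, near which both $C^k$ and $C^{k+1}$ have interior points. All pieces are therefore convex bodies.

**Lemma B.1 (Realization).** Prescribe a split recursively at every node of depth at least one, with the parameters $\eta$ bounded away from zero. Then some admissible CFG has exactly the resulting cells, and its limit set consists of the two anchors.

*Proof.* We choose the centres in breadth-first order. We keep them pairwise distinct, and keep each centre of depth $l\geq1$ within $s^{l+1}/4$ of its anchor.

Consider the split at $\alpha$, where $|\alpha|=l$. Write $f_k=y_j-a_k-(b+\eta_kb_l)t$. Since $f_k$ vanishes somewhere on $C_\alpha$, we have $|a_k|\le4/\rho$. In Euclidean coordinates, the $k$th cut lies in the hyperplane

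$$
H_k=\{z_j-a_kz_0-b-\eta_kb_l=0\}.
$$

Let $q$ have $j$th coordinate $b$ and all other coordinates zero. It lies on the negative side of $H_k$, at distance $\delta_k=\eta_kb_l/\sqrt{1+a_k^2}$. Since $1\le\sqrt{1+a_k^2}\le8/\rho$,

$$
\delta_{k+1}\ge6\delta_k,\qquad \delta_k\le b_l,\qquad \delta_1\gtrsim\eta s^l.
$$

Take $p_1$ with $|p_1-q|\le\delta_1/2$, and let $p_{k+1}$ be the reflection of $p_k$ in $H_k$. The reflection of $q$ in $H_k$ is at distance $2\delta_k$ from $q$. Induction therefore gives

$$
|p_k-q|\le\tfrac12\delta_k,\qquad \tfrac32\delta_k\le|p_{k+1}-q|\le\tfrac52\delta_k\qquad(1\le k<K).
$$

Hence the points $p_k$ are $\delta_1$-separated and satisfy $|p_k|\le\frac72b_l\le s^{l+2}/4$. In particular, $|p_k-x_\alpha|\le s^{l+1}$.

For $k<K$, the point $p_k$ lies on the negative side of $H_k$. So $|z-p_k|-|z-p_{k+1}|$ has the sign of $f_k(z)$ on $C_\alpha$. As $f_k(z)$ decreases with $k$, the Voronoi cell of $p_k$ in $C_\alpha$ is exactly the $k$th piece.

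Each map $p_1\mapsto p_k$ is an isometry, and $K$ balls of radius $\delta_1/(4K)$ have less volume than one ball of radius $\delta_1/2$. We may thus choose $p_1$ so that every $p_k$ is at least $\delta_1/(4K)$ from $x_\alpha$ and differs from the finitely many earlier centres. Put $x_{\alpha k}=p_k$.

Finally, define $r_k(x_\alpha)=(x_{\alpha k}-x_\alpha)/s^{|\alpha|+1}$, and give $r$ its value at the root everywhere else. The estimates above are the CFG bounds. Along each branch, the centres converge to the anchor. ∎

Unless stated otherwise, we use $\eta=1/(20K)$. The *even split* of an interval $[c_0,c_K]\subset g(C)$ uses the thresholds $c_k=c_0+k(c_K-c_0)/K$. It satisfies (2) whenever $\Delta<(c_K-c_0)/K$.

**Lemma B.2 (Coordinate splits).** For each $j$ there is a split, called a *$j$-split*, whose pieces have $y_j$-width at most $w(y_j)/K+3b_lw(t)$.

*Proof.* The functions $y_j\pm b_lt$ differ by $2b_lt$, so one of them, $g$, has $w(g)\ge b_lw(t)$. Then $\Delta<w(g)/K$, and we split $g(C)$ evenly. By (3), each piece has $y_j$-width at most $w(g)/K+\Delta+b_lw(t)$. Now use $w(g)\le w(y_j)+b_lw(t)$. ∎

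The *shadow* of a cell is its projection onto the $(t,y_1)$-plane.

**Lemma B.3 (Area splits).** Suppose the shadow $P$ of $C$ has area $A$ and diameter $D$. There is a split, called an *area split*, whose pieces have shadows of area $A/K$ and diameter at most

$$
\frac D{\sqrt K}+\frac{34A}{b_lD}.
$$

*Proof.* Take orthonormal coordinates $(\xi,\zeta)$ in the plane, with the $\xi$-axis along a diameter of $P$. Convexity gives $w(\zeta)\le2A/D$. For one of the functions $g=y_1\pm b_lt$ and one orientation of $\xi$, we have $\partial_\xi g\ge b_l$. Hence $w(g)\ge b_lD\ge b_lw(t)$, and $\Delta<w(g)/(2K)$.

Choose $c_k$ so that $P\cap\{f_k\le0\}$ has area $kA/K$. Under the uniform law on $P$, the density of $g$ is concave on an interval of length $w(g)$, so it is at most $2/w(g)$. Its $k/K$-quantiles $q_0,\dots,q_K$ are therefore spaced by at least $w(g)/(2K)>\Delta$. Since $q_k-\Delta\le c_k\le q_k$, condition (2) holds. The shadows $P^k$ of the pieces have area $A/K$.

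We have $\partial_\xi f_k\ge b_l/2$ and $|\partial_\zeta f_k|\le2$. Let $\xi_k$ be the $\xi$-coordinate of a zero of $f_k$ in $P$, and put $\ell=8A/(b_lD)$. On $P$, the function $f_k$ has the sign of $\xi-\xi_k$ whenever $|\xi-\xi_k|>\ell$. Writing $[\xi_0,\xi_K]=\xi(P)$, we obtain

$$
P\cap\{\xi_{k-1}+\ell<\xi<\xi_k-\ell\}\ \subset\ P^k\ \subset\ \{\xi_{k-1}-\ell\le\xi\le\xi_k+\ell\}.
$$

The part of $P$ over a closed subinterval of $\xi(P)$ of length $\theta D$ contains $(1-\theta)p+\theta P$ for a suitable $p\in P$. Its area is thus at least $\theta^2A$. Consequently $\xi_k-\xi_{k-1}-2\ell\le D/\sqrt K$, and

$$
\operatorname{diam}P^k\le \frac D{\sqrt K}+4\ell+\frac{2A}D\le\frac D{\sqrt K}+\frac{34A}{b_lD}.\qquad∎
$$

### B.2 Upper Bounds

The next lemma is where the divergence of $\sum_l(Ks)^l$ enters.

**Lemma B.4 (Radial refinement).** Let $Ks\ge1$. A cell of $t$-width $3\tau$ can be divided, by a finite tree of splits, into cells of $t$-width at most $2\tau$.

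*Proof.* Let $t^-<t^+$ trisect the $t$-range of the cell. Call a descendant *active* if it meets both $\{t=t^-\}$ and $\{t=t^+\}$. An inactive descendant has $t$-width at most $2\tau$, and we stop there.

For an active cell of depth $l$, let $u$ be its minimum of $y_1$ on $\{t=t^+\}$, and let $v$ be its maximum of $y_1$ on $\{t=t^-\}$. Call $o=v-u$ its *overlap*. Note that $\Delta\le3b_l\tau/(20K)$, so any subinterval of $g(C)$ of length at least $b_l\tau$ can be split evenly.

*Case 1: $o<0$.* Take $g=y_1+b_lt$, and split evenly the interval $[v+b_lt^-,\,u+b_lt^+]$, of length $b_l\tau-o$. By (3), only the first piece meets $\{t=t^-\}$ and only the last meets $\{t=t^+\}$. No child is active.

*Case 2: $o\ge0$.* Take $g=y_1-b_lt$, and split evenly the interval $[c_0,c_K]=[u-b_lt^+,\,v-b_lt^-]$, of length $o+b_l\tau$. In the $k$th piece, $g\ge c_{k-1}$ on $\{t=t^+\}$ and $g\le c_k+\Delta$ on $\{t=t^-\}$. This follows from (3), together with the definitions of $u$ and $v$ for the two end pieces. The overlap $o'$ of an active child therefore satisfies

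$$
o'+b_l\tau\le\frac{o+b_l\tau}K+\Delta,\qquad\text{so}\qquad o'\le\frac oK-\frac{b_l\tau}4.
$$

Since $K^lb_l\ge s^2/16$, each use of Case 2 lowers $K^lo$ by at least $s^2\tau/64$. Every chain of active cells thus ends or reaches Case 1 after a bounded number of steps. ∎

*Proof of Theorem 4.1(2).* Given a cell and $\varepsilon>0$, repeated use of Lemma B.4 reduces all $t$-widths below $\varepsilon$. Since $b_l\to0$, finitely many $j$-splits then do the same for each $y_j$. Carry this out with $\varepsilon=1,\frac12,\frac13,\dots$, each time on all leaves of the preceding finite tree. The mesh is non-increasing, so it tends to zero. Lemma B.1 supplies the generator. ∎

*Proof of Theorem 4.2(1).* Put $n=\lfloor(L-1)/d_1\rfloor$ and $m=\lfloor n\gamma/(\gamma-1)\rfloor$. Then $1+m+(d-1)n\le L$ and $(Ks)^{-m}\asymp K^{-n}$.

In the two stages below we split $g(C)$ evenly, with $\eta$ so small that $\Delta\le w(g)/(2KL)$. Each split multiplies $w(g)$ by at most $(1+1/L)/K$. Along a branch, the factors $1+1/L$ have product less than $3$.

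At depths $1,\dots,m$, use $g_0=y_1-b_mt$. This is allowed because $b_m\le b_l$ there. Afterwards, every cell satisfies

$$
w(g_0)\lesssim K^{-m},\qquad w(y_1)\le w(g_0)+b_mw(t)\lesssim s^m.
$$

Next use each of $g=y_1,\dots,y_{d-1}$ for $n$ levels. This gives $w(y_j)\lesssim K^{-n}$ for all $j$, and $w(y_1)\lesssim s^mK^{-n}$. Since $t=(y_1-g_0)/b_m$,

$$
w(t)\lesssim s^{-m}\big(s^mK^{-n}+K^{-m}\big)\lesssim K^{-n}\asymp K^{-L/d_1}.
$$

Continue forever with $1$-splits. Only finitely many nodes use a smaller $\eta$, so Lemma B.1 applies. ∎

*Proof of Theorem 4.2(2).* Consider any schedule in which all cells of a given depth undergo the same kind of split, either an area split or a $j$-split. Let $n(l)$ count the depths less than $l$ that use area splits. We claim that, for a large constant $R$, every shadow at depth $l\geq1$ has diameter at most

$$
U_l=R\,\big(K^{n(l)}s^l\big)^{-1/2}. \tag{4}
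$$

This holds at $l=1$. A $j$-split preserves it, because $U_l$ increases and shadows do not.

At an area split, $U_{l+1}=U_l/\sqrt{Ks}$. There is nothing to prove unless $D>U_{l+1}\ge U_l/\sqrt K$. Since $A\lesssim K^{-n(l)}$, we have $A/b_l\lesssim U_l^2/R^2$. Lemma B.3 then bounds the new diameters by

$$
U_l\big(K^{-1/2}+O(R^{-2})\big).
$$

Because $s<1$, this is at most $U_{l+1}$ for large $R$. The claim follows.

Put $\phi=1/d_\infty$, so that $Ks=K^{d\phi}$ and $(d-2)\phi<1$. Assign the depths at which $\lfloor(d-2)\phi l\rfloor$ increases to $j$-splits, cycling through $j=2,\dots,d-1$. Use area splits at all other depths.

For each $j\ge2$, the number of $j$-splits before depth $l$ is $n_j(l)=\phi l+O(1)$. Hence $K^{n(l)}s^l\asymp K^{2\phi l}$, and (4) gives

$$
w(t),\ w(y_1)\lesssim K^{-\phi l}.
$$

For $j\ge2$, Lemma B.2 shows that a $j$-split at depth $l$ increases $K^{n_j(l)}w(y_j)$ by at most $3K^{n_j(l)+1}b_lw(t)\lesssim s^l$. Other splits do not increase it. These increments are summable, so $w(y_j)\lesssim K^{-\phi l}$ as well. Lemma B.1 completes the proof. ∎

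**Remark B.5 (Uniform separation).** In part 1, the constants $\lambda_{\min}$ and $s_{\rm sep}$ depend on $L$. For $d\ge3$, a polynomial gap persists without this freedom. Use $m$ area splits, followed by $n$ $j$-splits for each $j\ge2$. By (4) and Lemma B.2, the mesh is $\lesssim(Ks)^{-m/2}+K^{-n}$. Balancing the two terms gives the effective dimension $d+2/(\gamma-1)<d_\infty$, with constants independent of $L$.

### B.3 Lower Bounds

We return to Euclidean coordinates and an arbitrary CFG.

*Proof of Theorem 4.1(1).* Let $Z_0$ be the set of points of $B$ that lie within $s^l$ of a level-$l$ bisector for infinitely many $l$. At level $l$, these neighbourhoods are covered by $\lesssim K^ls^{-l(d-1)}$ balls of radius $s^l$. Hence $\dim_HZ_0\le d-1+\gamma$. The same bound holds for the union $Z$ of $Z_0$, $\partial B$, $\Lambda$ and all bisectors.

Let $z\in B\setminus Z$ have address $\omega$. For some $\varepsilon>0$ and all $l$, its distance to every level-$l$ bisector is at least $\varepsilon s^l$. Let $f$ be the signed distance to a level-$l$ bisector occurring in the definition of $C_\omega$, with $f(z)>0$. By (1),

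$$
f\big((1-\theta)z+\theta x_\omega\big)\ge\big((1-\theta)\varepsilon-2\sigma\theta\big)s^l.
$$

This is positive for all small $\theta>0$, uniformly in $l$. Since $z$ is interior to $B$ and $z\ne x_\omega$, the cluster $C_\omega$ contains a non-degenerate segment. So $z$ is not resolved. ∎

For the rates, define the *distortion*

$$
Q_L=\sum_{|\alpha|=L}\int_{C_\alpha}|z-x_\alpha|\,dz.
$$

**Proposition B.6 (Parallax inequality).** For each $L$ there are numbers $S_0,\dots,S_{L-1}\ge0$ such that

$$
Q_L\lesssim h_L\Big(1+\sum_{l<L}s^lS_l\Big),\qquad S_l\lesssim K^lh_l^{d-1},\qquad \sum_{l<L}S_l\lesssim K^Lh_L^{d-1}.
$$

*Proof.* Let $C$ be a convex body with outer normal $\mathbf n$, and let $x\in\mathbb R^d$. The function $\varphi(z)=|z-x|-\operatorname{dist}(x,C)$ lies between $0$ and $\operatorname{diam}C$ on $C$. The vector field $\varphi(z)(z-x)$ is continuously differentiable, with divergence $d\,\varphi(z)+|z-x|$. The divergence theorem gives

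$$
\int_C|z-x|\,dz\le\operatorname{diam}(C)\int_{\partial C}|\langle z-x,\mathbf n\rangle|\,dS. \tag{5}
$$

Apply (5) with $x=x_\alpha$ to each depth-$L$ cell that has non-empty interior. The boundary parts on $\partial B$ overlap in zero area, and there the integrand is at most $1+\sigma$.

Every other boundary point of $C_\alpha$ lies in $H\cap C_\beta$, where $\beta$ is a proper prefix of $\alpha$ and $H$ is a bisector at $\beta$ that supports $C_\alpha$. Assign the point to the first such pair $(\beta,H)$ in a fixed order. Almost everywhere on this part, the integrand equals $\operatorname{dist}(x_\alpha,H)\le2\sigma s^{|\beta|}$. Let $S_l$ be the area assigned to level $l$, summed over the cells. The first inequality follows.

Convex bodies with disjoint interiors on the same side of $H$ overlap on $H$ in zero area. So each set $H\cap C_\beta$ is counted at most twice, and its area is $\lesssim h_{|\beta|}^{d-1}$. This gives the second inequality. The third holds because a convex body of diameter $h$ has surface area $\lesssim h^{d-1}$. ∎

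*Proof of Theorem 4.2(3).* We first show that $Q_L\gtrsim1$. If $s<1/2$, this holds because all centres lie in the ball of radius $\sigma<1$. If $\gamma<d$, fix $i$ with $K^i\big((1+\sigma)s^i\big)^d\le1/2$. By (1), the depth-$L$ centres lie within $\sigma s^i$ of at most $K^i$ points. At least half of $B$ is then at distance at least $s^i$ from all those centres.

For the first bound, comparing volumes gives $K^Lh_L^d\ge1$. Since $h_L\le2$, the number $X=2K^Lh_L^{d-1}$ is at least $1$. Choose $m\ge0$ with $K^m\le X<K^{m+1}$. In Proposition B.6, use the second inequality for $l<m$ and the third for $l\ge m$. This yields

$$
1\lesssim h_L\big((Ks)^m+s^mX\big)\lesssim h_LX^{1-1/\gamma}.
$$

Rearranging gives $K^L\gtrsim h_L^{-(d-1)-\gamma/(\gamma-1)}=h_L^{-d_1}$.

For the second bound, Proposition B.6 gives

$$
1\lesssim h_L\Big(1+\sum_{l<L}(Ks)^lh_l^{d-1}\Big). \tag{6}
$$

Suppose that $h_l\le\varepsilon(Ks)^{-l/d}$ for all large $l$. Summing the geometric series shows that the right side of (6) is $\lesssim\varepsilon^d+o(1)$ as $L\to\infty$. Hence $\varepsilon\gtrsim1$. Since $(Ks)^{1/d}=K^{1/d_\infty}$, this is the claim. ∎

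## C Proofs for Lipschitz Generators

### C.1 Proof of Theorem 4.3

In this proof, constants may also depend on $r$. We discard the null set formed by $\partial B$ and all bisectors, so that addresses are unique.

A point $z\in C_\alpha$ passes to the child $k$ that maximizes

$$
\psi_k^\alpha(z)=\langle z-x_\alpha,r_k(x_\alpha)\rangle-\tfrac12s^{|\alpha|+1}|r_k(x_\alpha)|^2.
$$

Put $\psi_k^\omega(z)=\langle z-x_\omega,r_k(x_\omega)\rangle$. By (1) and the Lipschitz property,

$$
\sup_B\big|\psi_k^{\omega|l}-\psi_k^\omega\big|\lesssim s^l. \tag{7}
$$

For $z$ with address $\omega$, let $T(z)$ be the set of maximizers of $k\mapsto\psi_k^\omega(z)$. By (7), all but finitely many letters of $\omega$ belong to $T(z)$. It therefore suffices to treat each of the countably many sets

$$
E=E_{\beta,T}=\{z:\ T(z)=T,\ \omega\in\beta\,T^{\mathbb N}\}.
$$

*Case 1: $T=\{k\}$.* The address of $z\in E$ is eventually constant. On some neighbourhood of $z$, the function $\psi_k^\omega$ exceeds its competitors by a fixed margin. By (7), the function $\psi_k^{\omega|l}$ is the strict maximum there for all large $l$. Shrinking the neighbourhood handles the finitely many earlier levels. Thus $z$ is interior to $C_\omega$.

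*Case 2: $|T|\ge2$.* Put $n=1$ under (a), and $n=\min\{|T|-1,d\}$ under (b). At most $|T|^L$ cells of depth $L$ meet $E$. If $C_\alpha$ is one of them, then (7) gives

$$
|\psi_j^\alpha-\psi_k^\alpha|\lesssim s^L\quad\text{on }E\cap C_\alpha,\qquad j,k\in T.
$$

These affine functions have gradients $r_j(x_\alpha)-r_k(x_\alpha)$. For large $L$, some $n$ of the gradients form a matrix whose smallest singular value is bounded below. Under (a), this follows from separation. Under (b), it follows from general position, compactness of $\Lambda$, and $\operatorname{dist}(x_\alpha,\Lambda)\le\sigma s^L$.

Hence $E\cap C_\alpha$ lies within $O(s^L)$ of an affine subspace of codimension $n$. For every $\varepsilon>0$, it follows that

$$
\operatorname{vol}\{z\in E:\ \operatorname{diam}C_{\omega|L}\le\varepsilon\}\lesssim\big(|T|s^n\big)^L\varepsilon^{d-n}. \tag{8}
$$

The factor $|T|s^n$ is bounded as follows.

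- Under (a), it is at most $Ks\le1$.
- Under (b) with $n<d$, it equals $(n+1)s^n\le(2s)^n\le1$.
- Under (b) with $n=d$, it is at most $Ks^d<1$.

If $|T|s^n<1$, take $\varepsilon=2$ and let $L\to\infty$ in (8), which shows that $E$ is null. This always happens under the strict hypotheses, and Case 1 then gives the second assertion.

If $|T|s^n=1$, then $n<d$. The sets in (8) increase with $L$, and their union contains every resolved point of $E$. These points thus have measure $\lesssim\varepsilon^{d-n}$ for every $\varepsilon>0$. This proves the first assertion. ∎

### C.2 Proof of Theorem 4.4

Choose $\delta>0$ so small that

$$
2\delta\sigma\le1,\qquad 4\delta^2+\nu^2\le1,\qquad \frac{1-s}s+7\delta^2\le\nu\le1-7\delta^2.
$$

Write an address as $\omega=(\epsilon_0,\epsilon_1,\dots)$ with $\epsilon_l=\pm1$, and put $x_{\omega|l}=(u_l,v_l)$. Then

$$
u_{l+1}=u_l+\delta s^{l+1}(1+\epsilon_l\nu u_l),\qquad v_{l+1}=v_l+\epsilon_l\nu s^{l+1}.
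$$

Induction gives $0\le u_l\le2\delta\sigma\le1$. The CFG bounds hold on the whole strip $|x_1|\le1$.

**Step 1: every cell is thin.** A point $z=(z_1,z_2)\in C_{\omega|l}$ belongs to $C_{\omega|(l+1)}$ exactly when $\epsilon_lG_l(z)\ge0$, where

$$
G_l(z)=z_2-v_l+\delta u_l\big(z_1-u_l-\delta s^{l+1}\big).
$$

On $B$, the quantity

$$
G_{l+1}-G_l+\epsilon_l\nu s^{l+1}=\delta(u_{l+1}-u_l)(z_1-u_l-u_{l+1})+\delta^2s^{l+1}(u_l-su_{l+1})
$$

has absolute value at most $7\delta^2s^{l+1}$. So $0\le\epsilon_lG_l\le s^l$ implies

$$
-s^{l+1}\le\epsilon_lG_{l+1}\le s^l-(\nu-7\delta^2)s^{l+1}\le s^{l+1}.
$$

Since $G_0=z_2$, induction gives $|G_l|\le s^l$ on $C_{\omega|l}$. Every depth-$l$ cell therefore has area at most $4s^l$. Moreover, with $x_\omega=(u,v)$, the cluster $C_\omega$ lies on the line

$$
z_2-v+\delta u(z_1-u)=0. \tag{9}
$$

**Step 2: unresolved addresses avoid an interval.** Put $a_l=\sum_{i\ge0}s^{i+1}\epsilon_{l+i}$. Then

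$$
v-v_l=\nu s^la_l,\qquad u-u_l=\delta s^l\big(\sigma+\nu ua_l+o(1)\big).
$$

Let $z\in C_\omega$ and $\zeta=z_1-2u$. Subtracting (9) from $G_l(z)$ gives

$$
s^{-l}G_l(z)=\nu(1-\delta^2u\zeta)\big(a_l-\vartheta(\zeta)\big)+o(1),\qquad
\vartheta(\zeta)=\frac{\delta^2(\sigma\zeta+su)}{\nu(1-\delta^2u\zeta)}.
$$

We have $|\zeta|\le3$, so $1-\delta^2u\zeta>0$. The derivative of $\vartheta$ has the sign of $\sigma+\delta^2su^2$, so $\vartheta$ is strictly increasing.

Suppose $C_\omega$ contains two points. By (9) they have different values of $\zeta$, and hence different values of $\vartheta$. Both satisfy $\epsilon_lG_l\ge0$ for every $l$. Choose rationals $p<q$ strictly between the two values of $\vartheta$. Then, for all large $l$,

$$
\epsilon_l=1\ \Rightarrow\ a_l\ge q,\qquad \epsilon_l=-1\ \Rightarrow\ a_l\le p. \tag{10}
$$

**Step 3: such addresses are rare.** Fix $p<q$. Let $\Sigma$ be the compact set of sequences satisfying (10) for every $l$, and let $Y=a_0(\Sigma)$. Two sequences of $\Sigma$ with different length-$n$ prefixes have values of $a_0$ at least $(q-p)s^n$ apart. Two with the same prefix have values at most $2\sigma s^n$ apart.

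For each prefix, the largest corresponding value is therefore followed by a gap in $Y$ of length at least $(q-p)s^n$. Every point of $Y$ is within $2\sigma s^n$ of such a gap, for every $n$. Thus $Y$ has no Lebesgue density point, and it is null.

Let $P_n$ count the length-$n$ prefixes of $\Sigma$. The $(q-p)s^n$-neighbourhood of $Y$ has length at least $P_n(q-p)s^n$. This length tends to zero because $Y$ is compact and null. Hence $P_ns^n\to0$.

By Step 1, the points having an address that satisfies (10) for all $l\ge l_0$ occupy area at most $4\cdot2^{l_0}P_ns^{l_0+n}$, for every $n$. They form a null set. Taking the countable union over $l_0$, $p$ and $q$ completes the proof. ∎

## D Limitations

We treat Euclidean cells only, whereas [1] allows other $\ell^p$ norms. At $\gamma=1$, inequality (6) still holds and gives $h_L\gtrsim1/L$, but we do not determine the exact rate.

When both $\gamma\ge d$ and $s\ge1/2$, our lower bounds still apply to each generator whose centres are not dense in $B$, with constants depending on that generator, because its distortion is bounded below. Generators with dense centres may do better.

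We do not know whether a continuous generator can achieve $h_L\to0$ when $1\le\gamma<d$. Theorem 4.4 gives shrinking only almost everywhere.
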